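# On the Hardness of Extracting Finite State Machines from Recurrent Neural Networks under a Reference Language Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marzouk proposed to judge a deterministic finite automaton (DFA) extracted from a recurrent neural network (RNN) by how often the two disagree under a reference language model. We study the computational cost of this task when a small, almost perfect DFA is known to exist. When the reference is an RNN language model, it is NP-hard, for every $\delta>0$, to distinguish networks that some $k$-state DFA matches with error $2^{-k}$ from networks on which every DFA with $2^{k^{1-\delta}}$ states has error above $1/2-2^{-k}$. When the reference is a probabilistic finite automaton, reaching error $0.49$ with any polynomial number of states is NP-hard. It also requires time $2^{|I|^{\Omega(1)}}$ on instances of size $|I|$ under the tensor PCA hypothesis. When the reference is a deterministic probabilistic automaton, the same task takes polynomial time.

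## Introduction

A finite automaton can be inspected and verified in ways that a trained network cannot. Extraction algorithms try to replace the network by an automaton, in the hope that a network which behaves like a small automaton can be turned into one.

Marzouk [1] gave this hope a precise form. A trained network is rarely regular on all strings, so he measures agreement under a *reference language model*. This model may be a deterministic probabilistic automaton (PDFA), a probabilistic automaton (PFA), or an RNN language model (RNN-LM). He shows that polynomially many queries suffice when small approximating DFAs exist. He leaves aside the cost of finding one, which decides whether a compiler from networks to automata can exist.

We examine that cost under conditions that favour the compiler. It receives all weights of the network and of the reference. It is promised that a $k$-state DFA almost always agrees with the network. It may return a much larger DFA, with error as high as $0.49$. The answer depends on the reference.

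| Reference | Cost on instances of size $\lvert I\rvert$ | Assumption | Statement |
|---|---|---|---|
| RNN-LM | $2^{\lvert I\rvert^{\Omega(1)}}$ | randomized ETH | Corollary 2.5 |
| PFA | superpolynomial | $\mathrm{NP}\ne\mathrm{RP}$ | Theorem 3.4 |
| PFA | $2^{\lvert I\rvert^{\Omega(1)}}$ | tensor PCA | Corollary 3.9 |
| PDFA | polynomial | none | Theorem 4.1 |

The first line follows from our main result, Theorem 2.4: the number of states needed to approximate a network is NP-hard to estimate even across a nearly exponential gap. Our lower bounds hold for every machine that reads its input once with limited memory, including narrow finite-precision LSTMs and GRUs.

The paper has four parts. Section 1 defines the problem and reviews earlier work. Sections 2, 3 and 4 treat the three kinds of reference, from the most expressive to the least.

## 1 General Definitions and Notations

The alphabet is $\Sigma=\{0,1\}$, and labels lie in $\{\pm1\}$. For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ denotes the sum of entrywise products.

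### 1.1 Sequential machines and language models

A *one-pass machine of width $K$* has $K$ states, reads its input from left to right, and outputs a function of its last state. Its transitions may depend on the position. A DFA is a one-pass machine whose transitions do not.

Networks are first-order ReLU RNNs with rational weights:
$$h^{(t)}=\mathrm{ReLU}(Wh^{(t-1)}+b_{w_t}).$$
A *recognizer* outputs the sign of an affine function of its last state. An *RNN-LM* draws the next symbol, or an end marker, from a base-2 softmax of affine functions of its state. A *PFA* emits symbols along a random path of a finite automaton. It is a *PDFA* if the emitted prefix determines the current state.

### 1.2 The extraction problem

For a recognizer $R$ and a reference $\mathbb P$, put
$$\mathcal L_{\mathbb P}(\mathcal A)=\mathbb P\big(R(w)\ne\mathcal A(w)\big),\qquad 
\zeta(\epsilon)=\min\{|\mathcal A|:\ \mathcal A\text{ a DFA},\ \mathcal L_{\mathbb P}(\mathcal A)\le\epsilon\}.$$
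Up to the strictness of the inequality, $\zeta$ is the growth function of [1].

An *instance* is $I=(R,\mathbb P,n,k)$, with $n$ and $k$ in unary, and $|I|$ is its description length. Our references are supported on $\Sigma^n$, apart from a negligible mass caused by the softmax.

**Problem.** *Weak extraction, for a fixed constant $B$*

**Instance:** $I$ such that $\zeta(|I|^{-B})\le k$.

**Task:** With probability at least $2/3$, return a DFA of any size with loss at most $0.49$.

A *weak extractor* is a randomized algorithm that solves this problem for some $B$.

**Lemma 1.1.** A weak extractor running in time $T$ distinguishes instances satisfying its promise from instances with $\zeta(0.495)>T$, in randomized time $\mathrm{poly}(T,|I|)$.

*Proof.* Run it for $T$ steps. Any DFA it prints has at most $T$ states. Estimate the loss of that DFA within $0.002$ by sampling. ∎

Randomized ETH is the hypothesis that 3-SAT on $N$ variables has no randomized $2^{o(N)}$-time algorithm.

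### 1.3 Brief overview of earlier work

If $R$ equals a small DFA on all strings, Angluin's algorithm [3] approximates it under any reference. This is the basis of the extractor in [4]. Our networks agree with a small DFA only on almost all of the reference's mass. The hardness results of [1, 2] concern equivalence and worst-case distance, which can depend on one improbable string.

The smallest DFA consistent with a labelled sample is hard to approximate [5, 6], even for prefix-closed samples [7]. There the prefix tree is always a perfect DFA no larger than the input. Those gaps are therefore bounded by the input size, and weak extraction is trivial on those instances.

Kearns and Valiant [8] prove cryptographic hardness for a learner that cannot compute labels, whereas an extractor can. Hirahara [9] proves NP-hardness of learning from succinctly described distributions, with a gap in program size. Our gap is in memory: $\log_2k$ bits against $k^{1-\delta}$ bits.

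### 1.4 From circuits to recurrent networks

For $x\in\Sigma^m$, let
$$\mathrm{pad}(x)=0^d1x_1\,0^d1x_2\cdots0^d1x_m\,0^d,$$
where $d$ exceeds the depth of the circuits below.

**Lemma 1.2.** The following constructions take polynomial time.

1. A circuit for $f:\Sigma^m\to\{\pm1\}$ gives a recognizer with $R(\mathrm{pad}(x))=f(x)$.
2. Suppose that each bit of $x\sim Q$, given the earlier bits, is either uniform or determined, and that circuits compute its allowed values. Given $e$ in unary, one obtains an RNN-LM within total variation $2^{-e}$ of $\mathrm{pad}(Q)$.
3. A PFA for $Q$ gives a PFA for $\mathrm{pad}(Q)$.

Moreover, a $K$-state DFA reading $x$ gives a $2K$-state DFA reading $\mathrm{pad}(x)$. A one-pass machine reading $\mathrm{pad}(x)$ gives one of the same width reading $x$.

*Proof.* Use one chain of neurons as a shift register for the input, and another, carrying a single $1$, as a clock. Gates are computed by $\mathrm{ReLU}(1-a)$ and $\mathrm{ReLU}(a+b-1)$. Every value needed at time $t$ depends only on symbols read by time $t-d$. A layered circuit attached to the register therefore delivers it on time, and a last conjunction with the clock silences it at other times. This proves 1.

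For 2, give allowed symbols logit $e+2+\lceil\log_2(n+1)\rceil$ and other symbols logit $0$, where $n$ is the padded length. A union bound over the $n+1$ steps gives the claim. For 3, insert deterministic paths that emit the padding.

A DFA skips the padding with one extra bit of state. Conversely, fixed padding can be absorbed into the transitions and the output function. ∎

It thus suffices to construct unpadded distributions $Q$ and labels $f$.

## 2 Extraction with an RNN language model as reference

We build a stream whose label can be decoded with any matrix from an affine space. A matrix of rank one lets the decoder work with two bits and a position counter. If every matrix in the space has large rank, no small machine learns the label.

### 2.1 A gap for matrix rank

We reduce from the following NP-complete problem.

**Problem.** *Quadratic equations over $\mathbb F_2$*

**Instance:** Equations $\sum_{0\le i,l\le N}g_{il}x_ix_l=0$ in the unknowns $x_1,\dots,x_N$, with $x_0=1$.

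**Question:** Do they have a common solution?

The next proof recovers a set from its power sums, as in Peterson's decoding of BCH codes [10]. Moment matrices were used for rank gaps by Khot and Saket [11] and by Guruswami, Ren and Tang [12]. We also recall power sums being used in OpenAI's 2026 work on the closest vector problem. We prove the form we need and claim no priority for the lemma itself.

**Lemma 2.1.** From such a system and an integer $\rho\ge1$ in unary, one can compute in polynomial time a nonempty affine space $\mathcal M$ of $D\times D$ matrices over $\mathbb F_2$, with $D=(2\rho+1)N(N+1)^2$, such that:

- if the system has a solution, $\mathcal M$ contains a matrix of rank one;
- otherwise, every matrix in $\mathcal M$ has rank greater than $\rho$.

*Proof.* Construct the field $\mathbb F=\mathbb F_{2^N}$ in deterministic polynomial time [13], with a basis $\theta_1,\dots,\theta_N$ over $\mathbb F_2$. Index the rows of an unknown binary matrix $M$ by $(j,\mu)$ and its columns by $(j',i,l,\nu)$, where
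$$0\le j\le\rho,\quad 0\le j'\le2\rho,\quad 0\le i,l\le N,\quad 1\le\mu,\nu\le N.$$
Add zero rows to make it square. Define a matrix $H$ over $\mathbb F$ by
$$H[j;(j',i,l)]=\sum_{\mu,\nu}\theta_\mu\theta_\nu\,M[(j,\mu);(j',i,l,\nu)].$$
It is obtained by multiplying $M$ on both sides by fixed matrices, so $\operatorname{rank}H\le\operatorname{rank}M$.

Require that this entry depend only on $j+j'$ and on the unordered pair $\{i,l\}$, and call it $a^{il}_{j+j'}$. Require also $a_0^{00}=1$ and, for all $j<\rho$, all $i,l$, and every equation $g$,
$$a^{il}_{2j}=(a^{il}_j)^2,\tag{1}$$
$$a^{i0}_{j+1}=\sum_{l\ge1}\theta_l\,a^{il}_j,\qquad \sum_{i,l}g_{il}\,a^{il}_j=0.\tag{2}$$
Squaring is $\mathbb F_2$-linear, so these are affine conditions on $M$. Let $\mathcal M$ be their solution set. If that set is empty, let $\mathcal M$ consist of the identity matrix instead.

Suppose that $x$ solves the system, and put $\xi=\sum_{l\ge1}\theta_lx_l$. Let $p$ list the coordinates of the powers $\xi^j$, and let $q$ list those of the elements $\xi^{j'}x_ix_l$. Then $M=pq^{\top}$ gives $a_j^{il}=\xi^jx_ix_l$, which meets every condition.

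Conversely, suppose that $M$ meets the conditions and has rank at most $\rho$. The $\rho+1$ rows of $H$ are then dependent. So there is a monic polynomial $m=\sum_jm_jX^j$ of degree $d\le\rho$ with
$$\sum_jm_j\,a^{il}_{j+j'}=0\qquad(0\le j'\le2\rho,\ \text{all }i,l).$$
Since $a_0^{00}=1$, we have $d\ge1$.

Fix $i,l$. Let $\lambda$ be the linear functional on $\overline{\mathbb F}[X]$ that vanishes on multiples of $m$ and satisfies $\lambda(X^j)=a^{il}_j$ for $j<d$. The recurrence extends this equality to all $j\le2\rho$.

For every polynomial $\varphi$ we have $\lambda(\varphi^2)=\lambda(\varphi)^2$. Indeed, both sides depend only on $\varphi\bmod m$, and for $\deg\varphi<d$ the identity follows from (1).

If $\varphi$ vanishes at every root of $m$, then $m$ divides some power $\varphi^{2^e}$, so $\lambda(\varphi)=0$. Hence
$$\lambda(\varphi)=\sum_\xi c^{il}_\xi\,\varphi(\xi),$$
where $\xi$ ranges over the distinct roots of $m$. Applying the squaring identity to a Lagrange polynomial gives $(c_\xi^{il})^2=c_\xi^{il}$. We have proved that
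$$a_j^{il}=\sum_\xi c_\xi^{il}\,\xi^j\quad(j\le2\rho),\qquad c^{il}_\xi=c^{li}_\xi\in\mathbb F_2 .$$

Substitute this into (2). There are at most $\rho$ roots, so Vandermonde independence gives, for each of them,
$$\xi\,c_\xi^{i0}=\sum_{l\ge1}\theta_l\,c_\xi^{il},\qquad\sum_{i,l}g_{il}\,c_\xi^{il}=0.\tag{3}$$
Since $a_0^{00}=1$, some root has $c_\xi^{00}=1$. Fix that root and put $x_i=c_\xi^{i0}$.

The first equation of (3), at $i=0$, says that $\xi=\sum_{l\ge1}\theta_lx_l$. For general $i$ it then reads $\sum_{l\ge1}\theta_lx_ix_l=\sum_{l\ge1}\theta_lc_\xi^{il}$. The $\theta_l$ are independent over $\mathbb F_2$, so $c_\xi^{il}=x_ix_l$. By the second equation of (3), $x$ solves the system. ∎

### 2.2 From rank to the number of states

The following construction is a form of witness encryption [14] against readers of bounded memory, the kind of adversary considered in [15]. Write $\mathcal M=M_0+\mathcal V$ with $\mathcal V$ linear. Put $k=16D$ and $L=D^2+k$.

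• **Construction of the reference.** Draw independent uniform vectors $u_1,v_1,\dots,u_L,v_L\in\mathbb F_2^D$, and let $Z=\sum_{\ell\le L}u_\ell v_\ell^\top$. Draw $C$ uniformly from $Z+\mathcal V^\perp$. For $1\le i\le D$, let $u_{L+i}$ be the $i$-th unit vector and $v_{L+i}$ the $i$-th row of $C$. The distribution $Q$ emits $u_1v_1\cdots u_{L+D}v_{L+D}$.

• **Construction of the network.** The label is
$$f=(-1)^{\sum_{\ell\le L+D}u_\ell^\top M_0v_\ell},$$
which equals $(-1)^{\langle M_0,Z+C\rangle}$ on the support of $Q$.

By Gaussian elimination, each entry of $C$ is either uniform or a known linear function of $Z$ and the earlier entries. Lemma 1.2 therefore applies to $Q$ and $f$.

**Proposition 2.2.** If $\mathcal M$ contains a matrix of rank one, a DFA with $8D$ states equals $f$ on the support of $Q$.

*Proof.* Let $pq^\top\in\mathcal M$. Since $Z+C\in\mathcal V^\perp$,
$$\langle M_0,Z+C\rangle=\langle pq^\top,Z+C\rangle=\sum_{\ell\le L+D}\langle p,u_\ell\rangle\langle q,v_\ell\rangle .$$
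The DFA stores its position modulo $2D$, the current value of $\langle p,u_\ell\rangle$, and the running sum. On the $j$-th bit of $v_\ell$, it adds that bit times $q_j\langle p,u_\ell\rangle$ to the sum. ∎

**Proposition 2.3.** If every matrix in $\mathcal M$ has rank greater than $\rho$, then every one-pass machine $\mathcal A$ of width $K\le2^{\rho-1}$ satisfies $|\mathbb E_Q[f\mathcal A]|\le2^{-k}$.

*Proof.* Let $S$ be the state after the first $L$ pairs. The output is a function $\phi(S,C)\in\{\pm1\}$. Given those pairs, the density of $C$ with respect to the uniform distribution is $\sum_{V\in\mathcal V}(-1)^{\langle V,Z+C\rangle}$. Therefore
$$\mathbb E_Q[f\mathcal A]=\sum_{M\in\mathcal M}\ \mathbb E_{C\text{ uniform}}\Big[(-1)^{\langle M,C\rangle}\,\mathbb E_{u,v}\big[(-1)^{\langle M,Z\rangle}\phi(S,C)\big]\Big].\tag{4}$$

Fix $M$. For the $\ell$-th pair, define the signed transition matrix
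$$T_\ell[s,s'']=\mathbb E_{u,v}\big[(-1)^{u^\top Mv}\,\mathbf 1\{uv\text{ leads from }s\text{ to }s''\}\big].$$
We bound its absolute row sums by the usual inner-product argument [16]. Fix $s$, and let $U_{s'}$ be the set of $u$ leading from $s$ to $s'$. Since $s'$ and $v$ determine $s''$,
$$\sum_{s''}|T_\ell[s,s'']|\le\sum_{s'}\mathbb E_v\big|\widehat{\mathbf 1}_{U_{s'}}(Mv)\big|,$$
where the hat denotes the normalized Fourier transform on $\mathbb F_2^D$. The vector $Mv$ is uniform on a subspace with at least $2^{\rho+1}$ elements. By Cauchy–Schwarz and Parseval, the right-hand side is at most
$$\sum_{s'}\sqrt{2^{-\rho-1}\Pr(U_{s'})}\le\sqrt{K2^{-\rho-1}}\le\tfrac12 .$$

The inner expectation in (4) is one entry of $T_1\cdots T_L\,\phi(\cdot,C)$, so its absolute value is at most $2^{-L}$. There are at most $2^{D^2}$ matrices $M$, and $L=D^2+k$. ∎

**Theorem 2.4.** For every $\delta\in(0,1)$, it is NP-hard to distinguish the following two cases for instances with an RNN-LM reference:
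$$\zeta(2^{-k})\le k\qquad\text{and}\qquad\zeta\big(\tfrac12-2^{-k}\big)>2^{k^{1-\delta}}.$$

*Proof.* Take $\rho=N^{\lceil4/\delta\rceil}$. Then $k=O(\rho N^3)$, so $k^{1-\delta}\le\rho-1$ for large $N$. Apply Lemma 1.2 with total variation error $2^{-k-2}$. The whole reduction takes polynomial time.

If the system is solvable, Proposition 2.2 gives a DFA with $16D=k$ states and loss at most $2^{-k-2}$. Otherwise, Proposition 2.3 shows that every DFA with at most $2^{\rho-1}$ states has loss at least $\frac12-2^{-k-1}-2^{-k-2}$. ∎

**Corollary 2.5.**

1. Under randomized ETH, there is $\gamma>0$ such that no weak extractor for RNN-LM references runs in time $2^{|I|^\gamma}$.
2. Fix $\delta\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm PAC-learns $k$-state DFAs, even to error $0.49$, by one-pass machines with $k^{1-\delta}$ bits of state. Their transitions and outputs may be given by arbitrary circuits.

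*Proof.* For 1, start from 3-SAT and take $\delta=1/2$. The size $|I|$ is polynomial both in the number of variables and in $k$. Choose $\gamma$ so that $|I|^\gamma$ is sublinear in the former and at most $\sqrt k$, and apply Lemma 1.1.

For 2, run the learner on examples from $Q$ labelled by $f$, and test its hypothesis. Propositions 2.2 and 2.3 show that this decides the system. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

### 2.3 Conclusion

Marzouk observes that training a network and then extracting a DFA cannot always be efficient if RSA is secure [1]. Corollary 2.5 finds an obstacle in each stage under worst-case assumptions. Extraction is hard even from an almost perfect network. Training is hard for every architecture with $k^{1-\delta}$ bits of state, although $\lceil\log_2k\rceil$ bits suffice to run the target.

## 3 Extraction with a probabilistic finite automaton as reference

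The previous reference remembers a whole matrix. A PFA carries only logarithmically many bits from the past of a string to its future, so it calls for different constructions.

### 3.1 NP-hardness for every polynomial number of states

Let $c=2^h-1\ge3$. The Hadamard group $\mathcal H\subset\{\pm1\}^c$ consists of the $c+1$ vectors $((-1)^{\langle u,j\rangle})_{j\in\mathbb F_2^h\setminus\{0\}}$, for $u\in\mathbb F_2^h$. Products of sign vectors are taken coordinatewise.

An instance of Max-$\mathcal H$ has disjoint variable sets $V_1,\dots,V_c$ and a list of $S$ constraints $(v,b)$, where $v\in\prod_jV_j$ and $b\in\{\pm1\}^c$. A sign assignment $\alpha$ satisfies $(v,b)$ if $b\,\alpha(v)\in\mathcal H$.

**Theorem 3.1** (Chan [17]). For every such $c$ and every $\delta>0$, it is NP-hard to distinguish instances in which some assignment satisfies a fraction at least $1-\delta$ of the constraints from instances in which every assignment satisfies a fraction at most $(c+1)2^{-c}+\delta$.

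Put $r=\lceil\log_2S\rceil$. We assume that $S$ is large in terms of $c$, so that the exponents $O(1)$ below are absolute constants.

• **Construction of a PFA.** A *record* is a pair $(v,y)$, where $(v,b)$ is a uniform constraint and $y$ is uniform in $b\mathcal H$. The reference emits $r$ independent records $(v_\ell,y_\ell)$. It then emits a *query* $(\ell,j,v_{\ell j})$, with $(\ell,j)$ uniform. Records and queries are encoded by their indices, in fixed-length binary. A PFA of size $S^{O(1)}$ generates this distribution by choosing $(\ell,j)$ first and remembering $v_{\ell j}$.

• **Construction of the network.** The label is $f=y_{\ell j}$.

**Proposition 3.2.** In the first case of Theorem 3.1, a DFA with $(c+1)^rS^{O(1)}$ states has error at most $(2\delta^{1/c})^r$.

*Proof.* Fix a good assignment $\alpha$. The DFA stores the vectors $d_\ell=y_\ell\,\alpha(v_\ell)$ and answers a query $(\ell,j,v)$ with $d_{\ell j}\,\alpha(v)$, which is correct. It gives up if more than $r/c$ of the stored vectors lie outside $\mathcal H$.

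A satisfied constraint has $d_\ell\in\mathcal H$, so the DFA gives up with probability at most $2^r\delta^{r/c}$. The number of stored lists of a given length is at most $2^r(c+1)^r(2^c)^{r/c}$. Parsing the input costs a further factor $S^{O(1)}$. ∎

**Proposition 3.3.** In the second case, if $\delta\le2^{-c}$, every one-pass machine $\mathcal A$ of width $K$ satisfies
$$\mathbb E[f\mathcal A]\le\sqrt{2\ln(2^rK)/(rc)} .$$

*Proof.* For any sign assignment $\alpha$, a random record has $y=\alpha(v)$ with probability at most $2^{1-c}$. Equivalently,
$$\mathbb E\prod_j\big(1+y_j\alpha(v_j)\big)\le2 .$$
The left-hand side is multilinear in $\alpha$, so the bound also holds for assignments with values in $[-1,1]$.

Let $\alpha_{q,\ell}(v)$ be the machine's answer to the query $(\ell,j,v)$ when its state after the records is $q$. The variable $v$ determines $j$, so this is an assignment. For each fixed $q$, put $Y_q=\sum_{\ell,j}y_{\ell j}\,\alpha_{q,\ell}(v_{\ell j})$.

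Using $e^{\pm\lambda}=\cosh\lambda\,(1\pm\tanh\lambda)$ and the independence of the records, we get $\mathbb E\,e^{\lambda Y_q}\le2^re^{\lambda^2rc/2}$. Hence, for all $\lambda>0$,
$$rc\;\mathbb E[f\mathcal A]\le\mathbb E\max_qY_q\le\frac{\ln(2^rK)}\lambda+\frac{\lambda rc}2 .$$
Optimizing $\lambda$ gives the result. ∎

**Theorem 3.4.** For all constants $B\ge1$ and $\epsilon\in(0,\frac12)$, it is NP-hard to distinguish the following two cases for instances with a PFA reference:
$$\zeta(|I|^{-B})\le k\qquad\text{and}\qquad\zeta\big(\tfrac12-\epsilon\big)>|I|^B .$$
Consequently, PFA references have no polynomial-time weak extractor unless $\mathrm{NP}=\mathrm{RP}$.

*Proof.* Apply Lemma 1.2, with $k$ twice the bound of Proposition 3.2. Then $|I|\le(c_0(c+1))^r$ for an absolute constant $c_0$.

For $K=|I|^B$, the bound of Proposition 3.3 is $O(\sqrt{B\log c/c})$. Choose $c$ to make it smaller than $2\epsilon$. Then choose $\delta\le2^{-c}$ with $2\delta^{1/c}\le(c_0(c+1))^{-B}$, so that the error in Proposition 3.2 is at most $|I|^{-B}$. The last claim follows from Lemma 1.1. ∎

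### 3.2 An exponential gap from tensor norms

We view a rational $N\times N\times N$ tensor $\mathcal T$, with $N\ge2$, as a trilinear form. Its *injective norm* $\|\mathcal T\|$ is the maximum of $\mathcal T(a,b,c)$ over Euclidean unit vectors. This norm lies between $\max|\mathcal T_{ijl}|$ and the Frobenius norm $\|\mathcal T\|_F$.

Let $\tau$ be a rational threshold in that range, and let $t\ge1$ be an integer. Rescale $\mathcal T\ne0$ and $\tau$ together so that $\sum|\mathcal T_{ijl}|=N^{-2}$. Then $N^{-5}\le\tau\le N^{-2}$. Put $L=\lceil12t/\tau^2\rceil$, and read bits as signs.

• **Construction of a PFA.** Draw a hidden uniform sign $\beta$. Emit $L$ independent blocks $(x,y,z)\in(\{\pm1\}^N)^3$, each with density $1+\beta\,\mathcal T(x,y,z)$ with respect to the uniform distribution.

To generate a block, select the triple $(i,j,l)$ with probability $|\mathcal T_{ijl}|$, and select nothing with the remaining probability. Emit uniform signs, except that a selected triple forces $z_l=\beta\,\mathrm{sign}(\mathcal T_{ijl})\,x_iy_j$. This takes $O(N^3)$ states per position.

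• **Construction of the network.** The label $f$ is the sign of the sum of $\mathcal T(x,y,z)$ over all blocks, with $\mathrm{sign}(0)=1$.

**Proposition 3.5.** We always have $\Pr(f\ne\beta)\le e^{-4t}$. If $\|\mathcal T\|\ge\tau$, a DFA with $\mathrm{poly}(N,t)$ states computes $\beta$ with error at most $e^{-t}$.

*Proof.* Let $\mathcal G$ be a tensor with $\|\mathcal G\|_F\le1$ and $\mu=\langle\mathcal G,\mathcal T\rangle>0$. Given $\beta$, the variable $\beta\,\mathcal G(x,y,z)$ has mean $\mu\le N^{-2}$ and absolute value at most $N^{3/2}$. Its second moment is $\|\mathcal G\|_F^2$, because $\mathcal G^2\mathcal T$ is odd in $x$. By Bernstein's inequality, its sum over the blocks is nonpositive with probability at most $e^{-L\mu^2/3}$.

Taking $\mathcal G=\mathcal T/\|\mathcal T\|_F$ gives $\mu\ge\tau$ and proves the first claim.

For the second, take unit vectors attaining $\|\mathcal T\|$ and round their entries toward zero to multiples of $1/(6N)$. Each vector moves by at most $1/6$. The tensor product $\mathcal G=a\otimes b\otimes c$ of the rounded vectors therefore has $\mu\ge\tau/2$. The DFA computes $\langle a,x\rangle$, $\langle b,y\rangle$ and $\langle c,z\rangle$ exactly, and adds their product to a counter. These quantities take polynomially many values. ∎

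**Proposition 3.6.** Every one-pass machine $\mathcal A$ of width $K$ satisfies
$$\Pr(\mathcal A=\beta)\le\tfrac12+2\,\|\mathcal T\|\sqrt{L\ln^3K}.$$

*Proof.* We use the level-one inequality [18]. If $U\subseteq\{\pm1\}^N$ has uniform measure $p>0$ and mean vector $m$, Jensen's inequality gives
$$e^{\|m\|^2}\le\mathbb E\big[e^{\langle m,x\rangle}\mid x\in U\big]\le e^{\|m\|^2/2}/p .$$
So $\|m\|^2\le2\ln(1/p)$. Any partition of the cube into at most $K$ sets thus has $\sum p\,\|m\|^2\le2\ln K$.

Fix the state at the start of a block, and record the states $q_1,q_2,q_3$ after $x$, $y$ and $z$. The blocks that produce a given triple of states form a product of three sets, with measures $p_1,p_2,p_3$ and means $m_1,m_2,m_3$. Given $\beta$, that triple has probability
$$p_1p_2p_3\big(1+\beta\,\mathcal T(m_1,m_2,m_3)\big).$$
The $\chi^2$-divergence of this law from its law under uniform input is at most
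$$\|\mathcal T\|^2\sum_{q_1}p_1\|m_1\|^2\sum_{q_2}p_2\|m_2\|^2\sum_{q_3}p_3\|m_3\|^2\le\|\mathcal T\|^2(2\ln K)^3 .$$

The Kullback–Leibler divergence is no larger. By the chain rule, it is at most $8L\|\mathcal T\|^2\ln^3K$ for the sequence of all recorded states. Under uniform input, the machine would guess $\beta$ with probability $1/2$. Pinsker's inequality completes the proof. ∎

**Theorem 3.7.** From $(\mathcal T,\tau,t)$, with $t$ in unary, one can construct in polynomial time an instance with a PFA reference such that
$$\|\mathcal T\|\ge\tau\ \Longrightarrow\ \zeta(2^{-t})\le k,\qquad\quad 
\|\mathcal T\|\le\frac{\tau}{8t^3}\ \Longrightarrow\ \zeta\Big(\frac12-\frac1t\Big)>2^t .$$

*Proof.* Apply Lemma 1.2. In the first case, Proposition 3.5 gives loss at most $e^{-t}+e^{-4t}\le2^{-t}$. In the second case, use $L\le13t/\tau^2$ and $\ln K\le t$ in Proposition 3.6. The loss is then at least
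$$\frac12-\frac{\sqrt{13}}{4t}-e^{-4t}>\frac12-\frac1t .\qquad∎$$

This theorem is unconditional. To obtain a bound on running time, we use the conjectured hardness of tensor PCA [19, 20].

**Assumption 3.8.** Let $G$ be a tensor of independent standard Gaussians, and let $a$ be a uniform unit vector. For some $\delta>0$, no randomized algorithm running in time $2^{N^\delta}$ distinguishes $G$ from $G+N^{0.6}a^{\otimes3}$ with probability tending to $1$.

The known polynomial-time algorithms need a signal of order $N^{0.75}$.

**Corollary 3.9.** Under Assumption 3.8, there is $\gamma>0$ such that no weak extractor for PFA references runs in time $2^{|I|^\gamma}$.

*Proof.* Round the entries to multiples of $N^{-2}$, which changes the norm by $o(1)$. With probability tending to $1$, the first tensor has norm $O(\sqrt N)$ [19] and the second has norm at least $\tau=\lfloor N^{0.6}/2\rfloor$. In both cases $\tau$ lies in the required range with probability tending to $1$.

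Apply Theorem 3.7 with $t=\lceil N^{0.03}\rceil$, and then Lemma 1.1. Since $|I|=N^{O(1)}$, a small enough $\gamma$ contradicts the assumption. ∎

### 3.3 Conclusion

A finite-state reference does not make extraction tractable. The tensor construction also shows, unconditionally, that well-clustered prefixes need not yield a small automaton.

To see this, take a diagonal tensor with equal entries and $N$ a perfect square. Put $\tau=\|\mathcal T\|_F=\sqrt N\,\|\mathcal T\|$ and $t=\lfloor N^{1/6}/2\rfloor$. One side of any position contains at least $(L-1)/2$ whole blocks, and these determine $\beta$ with error $e^{-\Omega(t)}$. At every position, two clusters of prefixes therefore suffice to recover the label from the cluster and the suffix. Yet every DFA with $2^t$ states has loss above $\frac12-\frac1t$.

## 4 Extraction with a deterministic reference

With a PDFA reference, a prefix can be replaced by another one without changing the law of its continuation. Clustering then works. The argument adapts the prefix covers of Gopalan, Klivans and Meka [21], and we include it to locate the source of the hardness.

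### 4.1 The learning protocol

Let the PDFA have $s$ states. Two prefixes of positive probability are *comparable* if they have the same length and reach the same PDFA state. Their distance is $\Pr_y(R(xy)\ne R(x'y))$, where $y$ is a random continuation from that state.

Put $\eta=\epsilon/(9n)$ and $m=\lceil sk/\eta\rceil$. For each length $1\le i\le n$:

1. Sample $O((n+\log(s/\eta))/\eta^2)$ continuations from each reachable state. By Hoeffding's inequality, they estimate all distances within $\eta$, except with probability $\eta$.
2. Sample $m$ prefixes as centres. A prefix belongs to the cluster of its nearest comparable centre in estimated distance. Prefixes with no comparable centre are grouped by PDFA state.
3. Sample $\lceil(m+s)/\eta\rceil$ fresh prefixes. The first one to fall in a cluster becomes its representative.

The states of the DFA are the empty prefix, the clusters, and a sink that receives all undefined transitions. A state with representative $u$ moves on symbol $a$ to the cluster of $ua$. At length $n$ it outputs $R(u)$.

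**Theorem 4.1.** Let $\mathrm{opt}_k$ be the least loss of a DFA with at most $k$ states. The protocol runs in time polynomial in $|I|$ and $1/\epsilon$, and its expected loss is at most $4n\,\mathrm{opt}_k+\epsilon$. In particular, PDFA references have a polynomial-time weak extractor.

*Proof.* Fix an optimal DFA $\mathcal A$. Classify the prefixes of length $i$ by their states in $\mathcal A$ and in the PDFA. The class of a random prefix contains no centre with probability at most $sk/m\le\eta$. Otherwise, the first centre in the class is an independent sample from that class.

Two prefixes in one class receive the same labels from $\mathcal A$ on all continuations. Their distance is thus at most the sum of their conditional losses. Counting a missing centre as distance $1$, and allowing for step 1, the expected distance from a prefix to the centre of its cluster is at most $2\,\mathrm{opt}_k+4\eta$.

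Now fix the clusters, and imagine that step 3 continues until every nonempty cluster has a representative. Start from $w^{(0)}\sim\mathbb P$. Obtain $w^{(i)}$ from $w^{(i-1)}$ by replacing its prefix of length $i$ with the representative of its cluster.

Given the cluster, the old prefix, the representative and the suffix are independent, and the first two have the same law. By induction, every $w^{(i)}$ has law $\mathbb P$. By the triangle inequality, and on average over the clusters, each replacement changes $R$ with probability at most $4\,\mathrm{opt}_k+8\eta$.

The DFA outputs $R(w^{(n)})$ unless it meets a cluster that the actual step 3 missed. This has probability at most $\eta$ at each length. Summing over the lengths gives the bound. Taking $\epsilon=0.05$ and $B=7$, Markov's inequality gives a weak extractor. ∎

### 4.2 Conclusion

The proof uses only one property of the reference: an observable state, taken from a small set, determines the law of the future. A PFA has such a state but hides it, and Section 3 shows that this difference makes extraction intractable.

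## Conclusion and Perspectives

A network can be almost perfectly described by a small automaton while no efficient procedure finds even a poor automaton for it. The growth assumption on $\zeta$ in [1] controls the number of queries, but a small value of $\zeta$ does not make the search feasible. Of the three kinds of reference proposed there, only PDFAs admit a polynomial-time weak extractor, unless $\mathrm{NP}=\mathrm{RP}$.

Two questions remain.

- **Worst-case exponential hardness for PFAs.** Our exponential bound for PFAs rests on an average-case hypothesis. By Theorem 3.7, NP-hardness of approximating the injective norm within some polynomial factor would let randomized ETH replace it.
- **Trained networks.** Our networks are built by reductions. It would be useful to identify properties of trained networks that exclude these constructions.

## References

[1] R. Marzouk. *On Computability, Learnability and Extractability of Finite State Machines from Recurrent Neural Networks.* MSc thesis, Université de Nantes, 2020.

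[2] R. Marzouk, C. de la Higuera. Distance and equivalence between finite state machines and recurrent neural networks: computational results. arXiv:2004.00478.

[3] D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.* 75, 1987.

[4] G. Weiss, Y. Goldberg, E. Yahav. Extracting automata from recurrent neural networks using queries and counterexamples. ICML 2018.

[5] L. Pitt, M. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *J. ACM* 40, 1993.

[6] P. Chalermsook, B. Laekhanukit, D. Nanongkai. Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. FOCS 2014.

[7] R. C. Dumitru, R. Yoshinaka, A. Shinohara. Learning deterministic finite-state machines from the prefixes of a single string is NP-complete. arXiv:2601.12621.

[8] M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM* 41, 1994.

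[9] S. Hirahara. NP-hardness of learning programs and partial MCSP. FOCS 2022.

[10] W. W. Peterson. Encoding and error-correction procedures for the Bose–Chaudhuri codes. *IRE Trans. Inf. Theory* 6, 1960.

[11] S. Khot, R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. FOCS 2014.

[12] V. Guruswami, X. Ren, S. Tang. Strong inapproximability for a promise rank problem. Preprint, 2026 (cited from memory).

[13] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.* 54, 1990.

[14] S. Garg, C. Gentry, A. Sahai, B. Waters. Witness encryption and its applications. STOC 2013.

[15] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS 2016.

[16] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17, 1988.

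[17] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM* 63, 2016.

[18] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[19] A. Montanari, E. Richard. A statistical model for tensor PCA. NIPS 2014.

[20] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[21] P. Gopalan, A. Klivans, R. Meka. Learning functions of halfspaces using prefix covers. COLT 2012.
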